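\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{note}[thm]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ns}{\nabla_s}
\newcommand{\sh}{\nabla_s^2}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Symmetric nested-set Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nested-set Hessian estimates second derivatives from function values by means of two sets of directions. Unlike a true Hessian, it need not be symmetric. We determine all pairs of spanning sets in $\R^n$, $n\geq2$, of any sizes, for which it is symmetric for every function. This happens exactly when the two generalized simplex gradients differ by a shift. Apart from equal sets, there are three families of such pairs, one of which requires an irrational ratio of lengths. We then compare building symmetry in with imposing it afterwards. The smallest sample set of an order-2 nested-set Hessian has $2n^2+2n+1$ points, whereas the minimum is $n^2+n+1$ if only the symmetric part must have order 2. Order 3 is impossible either way. All minimizers are identified, and a question of Hare, Jarry-Bolduc and Planiden on minimal poised sets is answered.
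\end{abstract}

\section{Introduction}

An algorithm for derivative-free optimization (DFO) sees its objective through function values alone. Model-based algorithms replace the missing derivatives by estimates, and the quality of these depends on where the function is sampled \cite{AH,CSV}. A standard first-order estimate is the generalized simplex gradient, which fits a linear function to finitely many differences by least squares \cite{HJ,Regis}.

Hare, Jarry-Bolduc and Planiden \cite{HJP} obtained a second-order estimate, the \emph{nested-set Hessian}, by taking a generalized simplex gradient over one set of directions $S$ of the generalized simplex gradients over another set $T$. They proved that it has order-1 accuracy. For each basis $S$ they also found $n+1$ sets $T$ that reduce the number of sample points to $(n+1)(n+2)/2$, and they asked whether there are others. Their later paper \cite{HJP2} allows $T$ to vary with the direction in $S$ and adds a centred formula of order 2.

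Interchanging $S$ and $T$ transposes the nested-set Hessian, so the choice $T=S$ gives a symmetric matrix. Other choices may not, as Chen, Hare and Roberts point out in their study of the resulting quadratic models \cite[Remark 4 and Example 12]{CHR}. The same issue arises for finite elements when gradient recovery is applied twice. There the mixed derivatives agree on translation-invariant meshes, and on other meshes one can take the symmetric part \cite{GZZ}, \cite[Section 3.2]{GZ}. These works give sufficient conditions and examples. To our knowledge, the converse question has not been considered: \emph{for which $S$ and $T$ is the nested-set Hessian of every function symmetric?}

We answer this question for all spanning sets. Symmetry holds if and only if there is a vector $c$ such that the generalized simplex gradient over $T$ at $x^0+c$ always equals the one over $S$ at $x^0$ (Theorem \ref{thm:shift}). We then list the pairs with this property (Theorem \ref{thm:list}). The list contains an unexpected family, whose smallest member is
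\begin{equation}\label{eq:exotic}
S=\begin{bmatrix}1&\gamma&\gamma\\0&1&-1\end{bmatrix},\qquad
T=\begin{bmatrix}-1&\gamma-1&\gamma-1\\0&1&-1\end{bmatrix},\qquad \gamma=\frac{1+\sqrt3}{2}.
\end{equation}
The proof compares exponential sums along the edges of their Newton polytopes. This method comes from the theory of polynomial factorization \cite{Gao,Ost}.

We also determine how symmetry affects cost (Theorem \ref{thm:cost}). At order 1 the cheapest pairs are automatically symmetric, which settles the question in \cite{HJP}. At order 2 it is cheaper, by a factor tending to two, to use an asymmetric pair and symmetrize the result. The lower bounds use the least-term construction of de Boor and Ron \cite{dBR}.

Section \ref{sec:prelim} restates the problem in terms of exponential sums. Section \ref{sec:shift} shows that symmetry forces a shift, and Section \ref{sec:list} classifies the symmetric pairs. Section \ref{sec:cost} treats accuracy and sample size. Section \ref{sec:conc} closes with some open questions.

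\section{Preliminaries}\label{sec:prelim}

We assume throughout that $n\geq2$ and that $S$ and $T$ are finite sets of nonzero vectors, each spanning $\R^n$. A set is identified with a matrix that has its elements as columns. The columns are thus distinct, and their order plays no role. We write $e^i$ for the coordinate vectors, $u\wedge v=uv^\top-vu^\top$, and
\[
S_0=S\cup\{0\},\qquad P_S=\conv S_0,\qquad M_S=(SS^\top)^{-1},\qquad \sigma_S=\sum_{s\in S}s .
\]
Since $(S^\top)^\dagger=M_SS$, the definitions of \cite{HJP} take the following form.

\begin{df}[Nested-set Hessian]
The generalized simplex gradient and the nested-set Hessian of $f:\R^n\to\R$ at $x^0$ are
\begin{align*}
\ns f(x^0;S)&=M_S\sum_{s\in S}s\,\big(f(x^0+s)-f(x^0)\big),\\
\sh f(x^0;S,T)&=M_S\sum_{s\in S}s\,\big(\ns f(x^0+s;T)-\ns f(x^0;T)\big)^\top .
\end{align*}
The set for nested-set Hessian computation (NSHC) is $x^0+S_0+T_0$. It is a minimal poised set if $|S|=|T|=n$ and it has $(n+1)(n+2)/2$ points.
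\end{df}

\begin{df}[Symmetric pair]
The pair $(S,T)$ is symmetric if $\sh f(x^0;S,T)$ is a symmetric matrix for every $f$.
\end{df}

For $a\in\R^n$, let $z^a$ denote the function $\xi\mapsto\e^{a^\top\xi}$ on $\R^n$. These functions are linearly independent. An \emph{exponential sum} is a finite sum $\sum u_az^a$ with scalar or vector coefficients, and its \emph{exponents} are the points $a$ with $u_a\neq0$. The \emph{symbol} of $S$ is
\[
g_S=M_S\sum_{s\in S}s\,(z^s-1),\qquad\text{so that}\qquad g_S(\xi)=\xi+O(\|\xi\|^2).
\]
The coefficient of $z^a$ in $g_S$ is the weight of $f(x^0+a)$ in $\ns f(x^0;S)$. It is $M_Sa$ for $a\in S$ and $-M_S\sigma_S$ for $a=0$. In the same way, the coefficients of $g_Sg_T^\top$ are the weights of the nested-set Hessian. Function values at distinct points can be prescribed freely, so
\begin{equation}\label{eq:wedge}
(S,T)\text{ is symmetric}\iff g_S\wedge g_T=0 .
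\end{equation}

A vector $\theta$ \emph{exposes} the face of a polytope on which $x\mapsto\theta^\top x$ is largest. We use the following standard facts \cite{Ziegler}. The face of a Minkowski sum exposed by $\theta$ is the sum of the faces exposed by $\theta$. The graph of a polytope is connected, and a vertex that does not maximize an affine function has a neighbour with a larger value.

The convex hull of the exponents of $g_S$ is $P_S$, because $0$ fails to be an exponent only when $\sigma_S=0$, and then $0\in\conv S$. Since $S$ spans $\R^n$, we also have
\begin{equation}\label{eq:sigma}
\theta^\top\sigma_S<0\quad\text{whenever $\theta\neq0$ exposes a face of $P_S$ that contains $0$.}
\end{equation}
For a nonzero exponential sum $g$, let $g^\theta$ be the sum of those terms whose exponents maximize $\theta^\top a$. If the maximum is $\mu$, then $g^\theta(\xi)=\lim_{R\to\infty}\e^{-R\mu}g(\xi+R\theta)$. Hence
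\begin{equation}\label{eq:face}
g\wedge h=0\quad\Longrightarrow\quad g^\theta\wedge h^\theta=0 .
\end{equation}
Finally, two facts about exponential sums in one real variable follow by inspecting the highest and lowest terms. A bounded sum is constant. If the product of two sums is a nonzero constant, then each has a single term.

\section{Symmetry and shifted simplex gradients}\label{sec:shift}

By \eqref{eq:wedge}, symmetry says that $g_S$ and $g_T$ are everywhere parallel. Our aim in this section is to show that their ratio is a single exponential. We start by describing a symbol along an edge.

Let $\theta$ expose an edge of $P_S$ with direction $d$, and put $r=d^\top\xi$. Write the points of $S_0$ on the edge as $w+\alpha d$, $\alpha\in I$, taking $w=0$ if the edge contains $0$. Then $|I|\geq2$. With $p(r)=\sum_{\alpha\in I}\e^{\alpha r}$, we have
\begin{align}
g_S^\theta&=z^w\,p(r)\,M_S\big(w+\rho(r)d\big),&\rho&=p'/p,&&\text{if the edge avoids $0$,}\label{eq:outer}\\
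g_S^\theta&=M_S\big(-\sigma_S+\rho(r)d\big),&\rho&=p',&&\text{if the edge contains $0$.}\label{eq:inner}
\end{align}
Here $\theta^\top d=0$, while $\theta^\top w>0$ in \eqref{eq:outer} and $\theta^\top\sigma_S<0$ in \eqref{eq:inner}. In both cases, therefore, $g_S^\theta$ is a positive function times $u_0+\rho(r)u_1$, where $u_0,u_1$ are linearly independent. The function $\rho$ is strictly increasing, since $p$ and $\log p$ are strictly convex. In particular, the values of $g_S^\theta$ are nonzero and span a plane.

In case \eqref{eq:outer}, $\rho$ maps $\R$ onto $(\alpha_-,\alpha_+)$, where $\alpha_-=\min I$ and $\alpha_+=\max I$. If $\delta$ is the gap between the two largest elements of $I$, then as $r\to\infty$,
\begin{equation}\label{eq:asym}
p(r)=\e^{\alpha_+r}\big(1+\e^{-\delta r}+o(\e^{-\delta r})\big),\qquad \alpha_+-\rho(r)\sim\delta\,\e^{-\delta r}.
\end{equation}

\begin{prop}[Comparison along an edge]\label{prop:edge}
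Let $(S,T)$ be symmetric and let $\theta$ expose an edge of $P_S+P_T$. Then $\theta$ exposes edges of both $P_S$ and $P_T$, and
\[
g_S^\theta=\kappa z^cg_T^\theta\qquad\text{for some $\kappa\neq0$ and $c\in\R^n$.}
\]
Moreover, if $c\neq0$ and at least one of the two edges contains $0$, then $g_S^\theta$ has exactly two terms.
\end{prop}

\begin{proof}
Let $d$ be the direction of the edge. Each of the two exposed faces is a vertex or an edge parallel to $d$, and at least one is an edge. By \eqref{eq:face}, $g_S^\theta$ and $g_T^\theta$ are everywhere parallel. The values belonging to a vertex span a line and those belonging to an edge span a plane, so both faces are edges.

Let $J,q,\tau,v_0,v_1$ be the objects for $T$ that correspond to $I,p,\rho,u_0,u_1$. The vectors $u_0+\rho(r)u_1$ and $v_0+\tau(r)v_1$ are parallel for every $r$. Thus $(u_0,u_1)$ and $(v_0,v_1)$ are bases of one plane, and the change of basis gives an invertible real linear fractional map $\Phi$ with
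\[
\tau=\Phi(\rho).
\]
We make two observations.

(a) If $\Phi$ is affine, then $u_0+\rho u_1=\kappa(v_0+\tau v_1)$ for a constant $\kappa\neq0$. Indeed, write $v_0+\tau v_1=v_0'+\rho v_1'$, where $v_0',v_1'$ are independent. All coefficients of the polynomial $(u_0+\rho u_1)\wedge(v_0'+\rho v_1')$ in $\rho$ vanish. The outer two give $u_i=\kappa_iv_i'$, and the middle one gives $\kappa_0=\kappa_1$.

(b) If $|I|=|J|=2$, then the proposition holds. Indeed, write $g_S^\theta=uz^a+u'z^{a'}$ and $g_T^\theta=vz^b+v'z^{b'}$, where $a'-a$ and $b'-b$ are positive multiples of $d$. The extreme terms of $g_S^\theta\wedge g_T^\theta=0$ give $u=\kappa v$ and $u'=\kappa'v'$. What remains is $(\kappa z^{a+b'}-\kappa'z^{a'+b})\,v\wedge v'=0$. Hence $\kappa=\kappa'$ and $a-b=a'-b'$.

\textbf{Case I: neither edge contains $0$.} As $\tau$ is bounded, $\Phi$ has no pole in $[\alpha_-,\alpha_+]$. Let $\delta'$ be the gap between the two largest elements of $J$. By \eqref{eq:asym},
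\[
\Phi'(\alpha_+)=\lim_{r\to\infty}\frac{\max J-\tau(r)}{\alpha_+-\rho(r)}=\lim_{r\to\infty}\frac{\delta'}{\delta}\,\e^{(\delta-\delta')r}.
\]
The left side is finite and nonzero, so $\delta=\delta'$ and $\Phi'(\alpha_+)=1$. Letting $r\to-\infty$ gives $\Phi'(\alpha_-)=1$ in the same way. A linear fractional map that is not affine has a strictly monotone derivative on any interval without a pole. Therefore $\tau=\rho+\lambda$ for a constant $\lambda$, and integration shows that $q$ is a constant multiple of $\e^{\lambda r}p=z^{\lambda d}p$. The claim follows from \eqref{eq:outer} and (a).

\textbf{Case II: both edges contain $0$.} If $\Phi$ is affine, then \eqref{eq:inner} and (a) give the claim with $c=0$. Otherwise $(p'-\lambda)(q'-\mu)$ is a nonzero constant for some $\lambda,\mu\in\R$. Each factor then has a single term, so $|I|=|J|=2$ and (b) applies.

\textbf{Case III: exactly one edge contains $0$.} Without loss of generality it is the edge of $P_T$. Orient $d$ so that $\max J>0$, and choose $w$ so that $\alpha_-=0$. As $r\to\infty$ we have $\tau=q'\to\infty$, so the pole of $\Phi$ is $\alpha_+$. Consequently $q'$ has the finite limit $\Phi(0)$ as $r\to-\infty$. This forces $\min J=0$ and $\Phi(0)=0$. Thus $\Phi(\rho)=C\rho/(\alpha_+-\rho)$ with $C>0$. The identity $q'\,(\alpha_+p-p')=Cp'$ reads
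\[
\Big(\sum_{\beta\in J\setminus\{0\}}\beta\,\e^{\beta r}\Big)\Big(\sum_{\alpha\in I\setminus\{\alpha_+\}}(\alpha_+-\alpha)\,\e^{\alpha r}\Big)=C\sum_{\alpha\in I\setminus\{0\}}\alpha\,\e^{\alpha r}.
\]
All coefficients are positive, so the left side has at least $|I|+|J|-3$ terms. The right side has $|I|-1$ terms, whence $|J|=2$. Now the coefficients on the left strictly decrease with the exponent, while those on the right strictly increase. So $|I|=2$, and (b) applies.
\end{proof}

It remains to pass from the edges to the rest of the polytope.

\begin{thm}[Symmetry forces a shift]\label{thm:shift}
The pair $(S,T)$ is symmetric if and only if $g_S=z^cg_T$ for some $c\in\R^n$, that is,
\[
\ns f(x^0;S)=\ns f(x^0+c;T)\qquad\text{for every $f$.}
\]
If this holds with $c\neq0$, then $0$ is a vertex of $P_S$ or of $P_T$.
\end{thm}

\begin{proof}
Sufficiency follows from \eqref{eq:wedge}. Suppose that $(S,T)$ is symmetric. If $\theta$ exposes a vertex of $P_S+P_T$, then $g_S^\theta$ and $g_T^\theta$ are parallel single terms. So $g_S^\theta=\kappa z^cg_T^\theta$ for a unique pair $(\kappa,c)$, which depends only on the vertex. By Proposition \ref{prop:edge}, adjacent vertices give the same pair, and hence all vertices do. It follows that $P_S=P_T+c$, and that $P_S$ and $P_S+P_T$ have their edges exposed by the same vectors. Define
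\[
h=g_S-\kappa z^cg_T .
\]
Then $h\wedge g_S=0$, and the exponents of $h$ lie in $P_S$ but on none of its edges. We shall prove that $h=0$. Comparing linear Taylor terms then gives $\kappa=1$.

\textbf{Case I: $c=0$.} Every nonzero vertex $a$ of $P_S=P_T$ satisfies $M_Sa=\kappa M_Ta$. These vertices span $\R^n$, so $M_S=\kappa M_T$. The coefficient of $h$ at any nonzero exponent $a$ is therefore $\pm M_Sa$.

Suppose that $h\neq0$. Since $n\geq2$, some edge of $P_S$ avoids $0$. Let $\theta$ expose it, and use the notation of \eqref{eq:outer}. By \eqref{eq:face}, the values of $h^\theta$ lie in $M_S\spn\{w,d\}$, and hence so do its coefficients. Its exponents thus lie in $\spn\{w,d\}$. As they share one value of $\theta^\top a$, they lie on a line $\lambda w+\R d$.

If $\lambda=0$, then $h^\theta=M_S(Cw+\varphi(r)d)$ for a constant $C$ and an exponential sum $\varphi$. Parallelism with \eqref{eq:outer} gives $\varphi=C\rho$, and $C\neq0$ because $h^\theta\neq0$. This is impossible, since $\rho$ is bounded and nonconstant.

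If $\lambda\neq0$, then
\[
h^\theta=z^{\lambda w}M_S\big(\lambda\varphi(r)w+\varphi'(r)d\big),
\]
where $\varphi$ is a nonzero exponential sum whose coefficients are $\pm1$. Parallelism gives $\varphi'=\lambda\rho\varphi$, so $\varphi=Cp^\lambda$. By \eqref{eq:asym}, the two highest terms of $\varphi$ have coefficients $C$ and $C\lambda$. Hence $\lambda=\pm1$. If $\lambda=1$, then $h$ has an exponent on the edge. If $\lambda=-1$, then $\varphi p$ is a nonzero constant, although $p$ has at least two terms. Both are contradictions, so $h=0$.

\textbf{Case II: $c\neq0$.} We first show that $P_S$ is a pyramid with apex $0$ or $c$. This also proves the last assertion of the theorem. Let $V$ be the set of vertices of $P_S$ other than $0$ and $c$. It is nonempty, as $n\geq2$. The coefficient of $h$ at $x\in V$ is
\[
\Lambda(x)=M_Sx-\kappa M_T(x-c),
\]
so the affine map $\Lambda$ vanishes on $\aff V$. Since $\Lambda(0)=\kappa M_Tc$ and $\Lambda(c)=M_Sc$ are nonzero, $\aff V$ contains neither $0$ nor $c$. The claim follows unless both $0$ and $c$ are vertices and $\aff V$ is a hyperplane.

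In that event, let $\ell$ be the affine function that vanishes on $\aff V$ and has $\ell(c)=1$. Then $\Lambda=\ell\,M_Sc$. The coefficient of $h$ at the vertex $0$ vanishes, so
\[
M_S\sigma_S=\kappa M_Tc=\Lambda(0)=\ell(0)M_Sc .
\]
Thus $\sigma_S=\ell(0)c$. Applying \eqref{eq:sigma} to a vector that exposes the vertex $0$ gives $\ell(0)>0$. So $\ell$ is positive at $0$ and $c$, and vanishes at all other vertices. If $\ell(0)=\ell(c)$, then $[0,c]$ is the face on which $\ell$ is largest. Otherwise, the lower of these two vertices has a higher neighbour, which must be the other one. Either way, $[0,c]$ is an edge parallel to $\sigma_S$, contrary to \eqref{eq:sigma}. This proves the claim.

Let $a\in\{0,c\}$ be an apex, let $a'\in V$, and let $\theta$ expose the edge $[a,a']$. This edge or the corresponding edge of $P_T$ contains $0$. By Proposition \ref{prop:edge},
\[
g_S^\theta=uz^a+u'z^{a'}
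\]
with $u,u'$ linearly independent. Suppose that $h\neq0$. By \eqref{eq:face}, $h^\theta=\psi g_S^\theta$ for a scalar function $\psi$. Taking the component along $u$ shows that $\psi$ is a nonzero exponential sum. If $y$ is one of its exponents, then both $y+a$ and $y+a'$ are exponents of $h$, by the independence of $u$ and $u'$. These two points of $P_S$ differ in height above the base by the full height of the pyramid. Hence $y+a$ is the apex. But no vertex is an exponent of $h$, so $h=0$.
\end{proof}

\begin{note}
The theorem depends on $S$ and $T$ being sets. Let $S=\{\pm e^1,\pm e^2\}$, and let $T$ list the twelve nonzero sums $s+s'$ over ordered pairs in $S$, with repetitions. With $F=\sum_{s\in S}z^s$, the symbols are constant multiples of $\nabla F$ and $\nabla(F^2)$. They are parallel, but are not shifts of one another.
\end{note}

\section{Classification of the symmetric pairs}\label{sec:list}

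A generalized simplex gradient gives its base point a special role, so moving the base point to another sample point usually changes the result. We now find all exceptions.

\begin{thm}[Symmetric pairs]\label{thm:list}
The pair $(S,T)$ is symmetric if and only if $T=S$ or, after possibly interchanging $S$ and $T$, one of the following holds for some $c\in S$. Here $Y=S\setminus\{c\}$, $m=|Y|$, and $\bar y$ is the centroid of $Y$.
\begin{enumerate}[(A)]
\item $\dim\aff Y=n-2$ and $T=(Y-c)\cup\{-c\}$.
\item $\dim\aff Y=n-1$, $\bar y=-c/m$ and $T=Y-c$.
\item $\dim\aff Y=n-1$, $\bar y=\gamma c$ with $m\gamma(\gamma-1)=1$, and $T=(Y-c)\cup\{-c\}$.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with a calculation that serves for both implications. Suppose that $c\in S$, that $\aff Y$ is a hyperplane, and that $\bar y=\gamma c$ with $\gamma\neq1$. Let $T$ be either $Y-c$ or $(Y-c)\cup\{-c\}$, and put $\varepsilon=0$ or $\varepsilon=1$, respectively. We claim that
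\begin{equation}\label{eq:gamma}
g_S=z^cg_T\iff\gamma-1=\gamma\big(\varepsilon-m(\gamma-1)\big).
\end{equation}
For invertible $L$ we have $g_{LS}(\xi)=L^{-\top}g_S(L^\top\xi)$, so we may change coordinates. The vector $c$ is not parallel to $\aff Y$, because $S$ spans $\R^n$. We may therefore assume that $c=e^1$ and $Y=\{\gamma\}\times Y'$, where the vectors of $Y'\subset\R^{n-1}$ sum to zero. Then $SS^\top$ and $TT^\top$ are block diagonal, with the same lower block $Y'Y'^\top$. The last $n-1$ components of both $g_S$ and $z^cg_T$ are
\[
(Y'Y'^\top)^{-1}\sum_{y'\in Y'}y'z^{(\gamma,y')}.
\]
Put $\phi=z^c-1$ and $\psi=\sum_{y\in Y}(z^y-1)$, which are linearly independent. The first components of $g_S$ and $z^cg_T$ are positive multiples of
\[
\phi+\gamma\psi\qquad\text{and}\qquad\big(\varepsilon-m(\gamma-1)\big)\phi+(\gamma-1)\psi .
\]
Both components have linear term $\xi_1$, so they are equal exactly when they are proportional. This proves \eqref{eq:gamma}. Its right side reduces to $\gamma=-1/m$ when $\varepsilon=0$, and to $m\gamma(\gamma-1)=1$ when $\varepsilon=1$.

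\textbf{Sufficiency.} Types (B) and (C) are symmetric by \eqref{eq:gamma}. In type (A), each of $0$ and $c$ lies outside the affine hull of the other points of $S_0$. The least-squares affine fit to $f$ on $x^0+S_0$ therefore interpolates $f$ at both $x^0$ and $x^0+c$. Now $\ns f(x^0;S)$ is the gradient of the least-squares affine fit on this set that is constrained to interpolate at $x^0$. As $c+T_0=S_0$, the same holds for $\ns f(x^0+c;T)$ with the constraint placed at $x^0+c$. Neither constraint changes the fit, so the gradients agree and Theorem \ref{thm:shift} applies.

\textbf{Necessity.} By Theorem \ref{thm:shift}, $g_S=z^cg_T$. If $c=0$, then comparing nonzero exponents gives $S=T$. Let $c\neq0$. Comparing the exponents other than $0$ and $c$ gives
\[
Y:=S\setminus\{c\}=(T+c)\setminus\{0\}.
\]
The coefficients at $0$ and $c$ show that $\sigma_S=0$ if $-c\notin T$, and that $\sigma_T=0$ if $c\notin S$. If both $-c\notin T$ and $c\notin S$, then the centroid of $Y$ is both $0$ and $c$, which is absurd. Interchanging $S$ and $T$ replaces $c$ by $-c$, so we may assume that $c\in S$.

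The affine map $\Lambda(x)=M_Sx-M_T(x-c)$ vanishes on $Y$, but not at $0$ or $c$. Thus $0,c\notin\aff Y$. Since $S$ spans $\R^n$, the dimension of $\aff Y$ is $n-2$ or $n-1$.

If $-c\notin T$, then $T=Y-c$ spans $\R^n$, so the dimension is $n-1$. As $\sigma_S=0$, this is type (B).

If $-c\in T$ and the dimension is $n-2$, we have type (A).

Finally, let $-c\in T$ and let $\aff Y$ be a hyperplane. Then all values of $\Lambda$ are multiples of $\Lambda(c)=M_Sc$. The coefficients at $0$ give $M_S\sigma_S=M_Tc=\Lambda(0)$, so $\sigma_S=c+m\bar y$ is a multiple of $c$. Hence $\bar y=\gamma c$, where $\gamma\neq1$ because $c\notin\aff Y$. By \eqref{eq:gamma}, this is type (C).
\end{proof}

\begin{ex}
In $\R^2$, the sets $S=\{e^1,e^2,-e^1-e^2\}$ and $T=\{2e^1+e^2,\,e^1+2e^2\}$ form a pair of type (B). Thus the sets in a symmetric pair can have different sizes. The pair \eqref{eq:exotic} has type (C) with $m=2$. In type (C) we always have
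\[
\gamma=\frac12\pm\frac{\sqrt{m(m+4)}}{2m}.
\]
This number is irrational, since $(m+1)^2<m(m+4)<(m+2)^2$. So type (C) never occurs for directions taken from a lattice.
\end{ex}

For a basis $S=\{s^1,\dots,s^n\}$, the sets introduced in \cite[Proposition 3.2]{HJP} are
\[
U_0=S,\qquad U_k=\{-s^k\}\cup\{s^i-s^k:i\neq k\},\quad k=1,\dots,n.
\]

\begin{cor}\label{cor:square}
If $S$ and $T$ are bases, then $(S,T)$ is symmetric if and only if $T=U_k$ for some $k\in\{0,\dots,n\}$. If $S$ and $T$ are positive spanning sets, then $(S,T)$ is symmetric if and only if $T=S$.
\end{cor}

\begin{proof}
For bases we have $m=n-1$, which leaves only $T=S$ and type (A). Type (A) is preserved when $S$ and $T$ are interchanged, and with $c=s^k$ it says that $T=U_k$. For positive spanning sets, $0$ is interior to $P_S$ and $P_T$, so $c=0$ in Theorem \ref{thm:shift}.
\end{proof}

\section{Order of accuracy and minimal sets for NSHC}\label{sec:cost}

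A symmetric estimate can also be obtained from an arbitrary pair, by replacing the nested-set Hessian $H$ with $\frac12(H+H^\top)$. To compare the two approaches, we apply the notion of order-$N$ accuracy from \cite{HJP} to a fixed pair that is scaled towards zero.

\begin{df}[Order of a pair]
The pair $(S,T)$ has order $N$ if, for every $f\in\mathcal C^{N+2}$,
\[
\sh f(x^0;\Delta S,\Delta T)-\nabla^2f(x^0)=O(\Delta^N)\qquad\text{as }\Delta\downarrow0 .
\]
It has symmetrized order $N$ if the symmetric part of the left side is $O(\Delta^N)$ for every such $f$.
\end{df}

Order $N$ is equivalent to
\begin{equation}\label{eq:order}
g_S(\xi)g_T(\xi)^\top=\xi\xi^\top+O(\|\xi\|^{N+2}).
\end{equation}
Necessity follows by taking $f(x)=\e^{\xi^\top(x-x^0)}$. Conversely, \eqref{eq:order} says that the formula is exact for polynomials of degree at most $N+1$, and Taylor's theorem applies. Likewise, symmetrized order $N$ is equivalent to the symmetric part of \eqref{eq:order}. We write $g_S=\xi+A_S+B_S+O(\|\xi\|^4)$, where
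\[
A_S(\xi)=\frac12M_S\sum_{s\in S}(s^\top\xi)^2s,\qquad B_S(\xi)=\frac16M_S\sum_{s\in S}(s^\top\xi)^3s .
\]

\begin{prop}[Attainable orders]\label{prop:order}
Every pair has order $1$. A pair has symmetrized order $2$ if and only if $A_S+A_T=0$, and it has order $2$ if and only if $A_S=A_T=0$. No pair has symmetrized order $3$, and hence none has order $3$.
\end{prop}

\begin{proof}
The first statement is clear from \eqref{eq:order}. Next, we show that
\begin{equation}\label{eq:radial}
A_S\wedge\xi\equiv0\quad\Longrightarrow\quad A_S=0 .
\end{equation}
The identities $\xi_jA_{S,i}=\xi_iA_{S,j}$ give $A_S=(l^\top\xi)\xi$ for some $l\in\R^n$. The field $SS^\top A_S$ is the gradient of $\frac16\sum_s(s^\top\xi)^3$, so its Jacobian $(l^\top\xi)SS^\top+SS^\top\xi\,l^\top$ is symmetric. Hence $l\wedge SS^\top\xi=0$ for all $\xi$. Since $n\geq2$, we obtain $l=0$.

For $\eta\in\R^n$, the term of $(\eta^\top g_S)(\eta^\top g_T)$ that is cubic in $\xi$ equals $(\eta^\top\xi)\,\eta^\top(A_S+A_T)$. This gives the criterion for symmetrized order 2. When it holds, the cubic term of $g_Sg_T^\top$ is $A_S\wedge\xi$, and \eqref{eq:radial} gives the criterion for order 2.

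Symmetrized order 3 requires $A_T=-A_S$ and, from the quartic term,
\[
(\eta^\top\xi)\,\eta^\top(B_S+B_T)=(\eta^\top A_S)^2\qquad\text{for all $\xi,\eta$.}
\]
Taking $\eta\perp\xi$ shows that $A_S\wedge\xi=0$. So $A_S=0$, and then $B_S+B_T=0$. However, for $\xi\neq0$,
\[
\operatorname{div}B_S(\xi)=\frac12\sum_{s\in S}(s^\top M_Ss)(s^\top\xi)^2>0,
\]
and the same is true for $T$. This is a contradiction.
\end{proof}

To count sample points, we use the following construction from \cite{dBR}. For a finite set $X\subset\R^n$, let $\E(X)=\spn\{z^x:x\in X\}$, and let $\E_j(X)$ consist of its elements that are $O(\|\xi\|^j)$. Let $\Pi_j(X)$ be the space of Taylor terms of degree $j$ of the elements of $\E_j(X)$. Then $\Pi_j(X)\cong\E_j(X)/\E_{j+1}(X)$, and so
\begin{equation}\label{eq:least}
|X|=\sum_{j\geq0}\dim\Pi_j(X),\qquad \Pi_i(X)\,\Pi_j(X')\subseteq\Pi_{i+j}(X+X').
\end{equation}

\begin{thm}[Minimal sets for NSHC]\label{thm:cost}
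Let $X=S_0+T_0$.
\begin{enumerate}[(i)]
\item Every pair satisfies $|X|\geq(n+1)(n+2)/2$. Equality holds if and only if $S$ is a basis and $T=U_k$ for some $k\in\{0,\dots,n\}$.
\item The minimum of $|X|$ over pairs of symmetrized order $2$ is $n^2+n+1$. It is attained exactly when $S$ is a basis and $T=-S$.
\item The minimum of $|X|$ over pairs of order $2$ is $2n^2+2n+1$. It is attained exactly when $S=T=\{\pm v^1,\dots,\pm v^n\}$ for a basis $v^1,\dots,v^n$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose coordinates so that $e^1,\dots,e^n\in S$. The spaces $\Pi_1(S_0)$ and $\Pi_1(T_0)$ contain all linear forms. By \eqref{eq:least}, $\Pi_j(X)$ contains all forms of degree $j$ for $j\leq2$. Therefore
\begin{equation}\label{eq:count}
|X|=\frac{(n+1)(n+2)}{2}+\sum_{j\geq3}\dim\Pi_j(X).
\end{equation}
If $|S|>n$ or $|T|>n$, then $\Pi_j(S_0)$ or $\Pi_j(T_0)$ contains a nonzero form $q$ for some $j\geq2$, and
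\begin{equation}\label{eq:extra}
q\,\xi_i\in\Pi_{j+1}(X),\qquad i=1,\dots,n .
\end{equation}

(i) The inequality follows from \eqref{eq:count}. If equality holds, then $\E_3(X)=\{0\}$, and \eqref{eq:extra} shows that $S$ and $T$ are bases. The entries of $g_S\wedge g_T$ lie in $\E_3(X)$, so the pair is symmetric. Corollary \ref{cor:square} gives $T=U_k$. Conversely, if $T=U_k$, then $X$ is a translate of $S_0+S_0$, which has $(n+1)(n+2)/2$ points.

(ii) Here $A_T=-A_S$. Put $\phi_i=2(z^{e^i}-1)-g_{S,i}\in\E(S_0)$. Up to terms of degree at least 3,
\[
\phi_i=\xi_i+\xi_i^2-A_{S,i},\qquad g_{T,i}=\xi_i-A_{S,i}.
\]
Consequently
\[
\phi_i\,g_{T,j}-\phi_j\,g_{T,i}=\xi_i\xi_j(\xi_i-\xi_j)+O(\|\xi\|^4).
\]
The cubics on the right, for $i<j$, are $n(n-1)/2$ independent elements of $\Pi_3(X)$. By \eqref{eq:count}, $|X|\geq n^2+n+1$.

Suppose that equality holds. Then these cubics span $\Pi_3(X)$, and $\Pi_j(X)=\{0\}$ for $j\geq4$. In particular, every element of $\Pi_3(X)$ vanishes on $\{0,1\}^n$. A form $q$ as in \eqref{eq:extra} would be quadratic and would vanish at all $e^i$ and $e^i+e^j$, $i\neq j$, so it would be zero. Hence $S=\{e^1,\dots,e^n\}$ and $T$ is a basis. For $t\in T$ we then have $t^\top g_T=z^t-1$, whose quadratic term gives
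\[
(t^\top\xi)^2=2t^\top A_T=-2t^\top A_S=-\sum_{i=1}^nt_i\xi_i^2 .
\]
Thus $t=-e^i$ for some $i$, and $T=-S$. Conversely, $A_{-S}=-A_S$, and $S_0-S_0$ has $n^2+n+1$ points when $S$ is a basis.

(iii) Here $A_S=A_T=0$. For $s\in S$,
\[
z^s-1-s^\top g_S=\tfrac12(s^\top\xi)^2+O(\|\xi\|^3),
\]
so $(s^\top\xi)^2\in\Pi_2(S_0)$, and likewise for $T$. By \eqref{eq:least}, $\Pi_3(X)$ contains the $n^2$ monomials $\xi_i^2\xi_j$.

Choose a basis $t^1,\dots,t^n$ in $T$, and let $Q$ be the $n$-dimensional space spanned by the forms $(t^j{}^\top\xi)^2$. Consider the linear map
\[
Q^n\to\Pi_4(X),\qquad(q_1,\dots,q_n)\mapsto\sum_{i=1}^n\xi_i^2q_i .
\]
A monomial $\xi_i^2\xi_j\xi_k$ with $j\neq k$ is divisible by the square of only one variable. An element of the kernel therefore has $q_i=\sum_jK_{ij}\xi_j^2$, and the matrix $K$ must be skew-symmetric. So the kernel has dimension at most $n(n-1)/2$, and $\dim\Pi_4(X)\geq n(n+1)/2$. By \eqref{eq:count},
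\[
|X|\geq\frac{(n+1)(n+2)}2+n^2+\frac{n(n+1)}2=2n^2+2n+1 .
\]

Suppose that equality holds. Then every skew-symmetric $K$ occurs, so $Q$ is spanned by $\xi_1^2,\dots,\xi_n^2$. Each $t^j$ thus lies on a coordinate axis. The basis was arbitrary, so all of $T$ lies on the axes. Reversing the roles of the sets shows that $S$ lies on the lines spanned by a basis in $T$, which are again the axes.

Since $A_S=A_T=0$, the cubes of the coordinates of $S$ on each axis sum to zero, and so do those of $T$. Both sets therefore meet every open half-axis. Hence $X$ has at least two points on each open half-axis and at least one in each open quadrant of each coordinate plane. Together with $0$, these account for all $2n^2+2n+1$ points. If $s\in S$ and $t\in T$ lie on the same half-axis, then $s$, $t$ and $s+t$ cannot all be distinct, so $s=t$. It follows that $S=T$, with one point on each half-axis. The condition on cubes makes the two points on an axis opposite. Conversely, such a pair has $A_S=A_T=0$ and gives exactly $2n^2+2n+1$ points.
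\end{proof}

The inequality in (i) is a case of Ruzsa's sumset inequality \cite{Ruzsa}, and related equality cases, with one summand inside the convex hull of the other, are treated in \cite{BSS}. The equality statement in (i) shows that $U_0,\dots,U_n$ give all minimal poised sets, which is the question asked in \cite[Section 6]{HJP}. The symmetrized formula that attains (ii) is the centred simplex Hessian of \cite{HJP2} with $T=-S$, whose order-2 accuracy is proved there. Our contribution in (ii) is the lower bound and the uniqueness.

The minimizers in (i) and (iii) are symmetric pairs, so these are also the minima among symmetric pairs. By Corollary \ref{cor:square}, the minimizers in (ii) are never symmetric.

\begin{note}\label{note:zero}
As in \cite{HJP}, we count every point used by the simplex gradients. For the minimizers in (iii), the $2n$ points $x^0\pm v^i$ supply $\ns f(x^0;T)$ but have total weight zero in the Hessian. Omitting them leaves $2n^2+1$ points, which still exceeds the count in (ii).
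\end{note}

\section{Conclusion}\label{sec:conc}

A nested-set Hessian is symmetric for all functions only when it applies the same difference operator twice, up to a shift. Unless the two sets of directions are equal, the sample points of that operator form a pyramid of one of three explicit types. At order 1, the smallest sample sets have this symmetry automatically. At order 2, the cheapest choice is to take $T=-S$ and discard the antisymmetric part. No choice of the two sets reaches order 3.

Three questions remain. The first is to classify the symmetric formulas when $T$ may depend on the direction in $S$, as in \cite{HJP2}. The symbol is then a sum of outer products, so \eqref{eq:wedge} no longer applies. The second is to treat repeated or weighted directions, for which we have seen that new symmetric pairs appear. The third is to decide whether the count $2n^2+1$ in Note \ref{note:zero} is minimal for order 2 when points of weight zero are disregarded.

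\end{document}
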